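# The Smallest Safe Projection Set for Off-policy Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized projected Bellman error ($\overline{\text{PBE}}$) measures the Bellman error after projecting it onto an auxiliary function space $\mathcal H$. When $\mathcal H$ equals the value function space, the off-policy solution can be arbitrarily poor, and on the standard counterexample a slightly larger $\mathcal H$ removes the failure. In this work, we ask how large $\mathcal H$ must be for no counterexample to exist. For $k$ linear features, discount $\gamma$ and importance sampling ratios at most $\rho$, the answer is $\Theta(k^j)$, where $j$ is the least odd positive integer with $\rho\gamma^{j+1}\le1$. As the behavior moves off-policy, the required dimension jumps from $k$ to order $k^3$, then $k^5$, and so on. Homogeneous polynomials of degree $j$ attain this dimension, with an explicit bound on the value error. The lower bound holds for arbitrary, even discontinuous, auxiliary features. Among features that are analytic on some ball, the minimum dimension is exactly $\binom{k+j-1}{j}$.

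**Keywords:** Off-policy learning, Projected Bellman error, Lower bounds

## 1 Introduction

An agent that learns values off-policy must choose an objective, and that choice decides which solution it finds. The linear $\overline{\text{PBE}}$ underlies temporal difference (TD) learning and is easy to optimize (Sutton et al., 2009). Its solution, however, can be arbitrarily far from the true values, even when the features represent them almost exactly (Kolter, 2011). The mean squared Bellman error ($\overline{\text{BE}}$) avoids this counterexample, but its conjugate form requires an auxiliary function that can represent the expected TD error (Dai et al., 2017).

Patterson, White and White (2022) unified the two objectives. Their generalized $\overline{\text{PBE}}$ restricts the auxiliary function to a *projection set* $\mathcal H$. Taking $\mathcal H$ to be the value function space $\mathcal F$ gives the linear $\overline{\text{PBE}}$, and taking all functions gives the $\overline{\text{BE}}$. In this work, we determine how far along this range one has to go before counterexamples cease to exist.

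### 1.1 A Short History of Off-policy Guarantees

On-policy, the TD solution is within a constant factor of the best linear approximation (Tsitsiklis and Van Roy, 1997). The argument survives a little exploration, namely when the importance sampling ratios are bounded by some $\rho<\gamma^{-2}$ (Bertsekas and Yu, 2009). Beyond that point there have been two main approaches.

The first changes the state weighting to restore a contraction (Kolter, 2011; Hallak et al., 2016; van der Laan and Kallus, 2025). The second changes the functions against which the TD error is tested. Examples include infinite-dimensional kernel spaces (Feng et al., 2019), partitions built for each pair of candidate value functions (Xie and Jiang, 2021), and general test spaces whose quality is expressed by a coefficient that depends on the unknown dynamics (Zanette and Wainwright, 2022).

The case $\mathcal H=\mathcal F$ is by now well understood (Scherrer, 2010; Amortila et al., 2023, 2026). When its solution is not unique, every estimator based on the same moments can fail (Perdomo et al., 2022). With no bound on the distribution mismatch, batch evaluation can also require exponentially many queries (Zanette, 2021). These results do not determine the dimension of $\mathcal H$ that a given amount of mismatch requires.

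### 1.2 Revisiting the Choice of Projection Set

Patterson et al. observed that enlarging $\mathcal H$ a little repairs Kolter's example. They suggested that one additional feature might be a reasonable choice, and left the selection of $\mathcal H$ open. But a new $\mathcal H$ may have a counterexample of its own.

If the transition matrix $P$ were known, the space $\mathcal F+P\mathcal F$ of dimension at most $2k$ would recover the $\overline{\text{BE}}$. A projection set is usually chosen before the environment is seen. We therefore ask: *what is the smallest $\mathcal H$ that has no counterexample, in any environment, under any behavior with importance sampling ratios at most $\rho$?*

### 1.3 Contributions

Let $j$ be the least odd positive integer with $\rho\gamma^{j+1}\le 1$.

1. We show that the homogeneous polynomials of degree $j$ in the features have no counterexample, and we bound the resulting value error (Theorem 4).
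2. We prove that every projection set without a counterexample has dimension $\Omega(k^j)$, with no regularity assumption (Theorem 7). This is our main result.
3. We show that the polynomials are exactly optimal among features that are analytic on some ball (Theorem 8).
4. For long horizons, we show that order $k^j$ features can be needed for a dimension-free error bound even when the state weighting is known and the features are well conditioned (Theorem 9).

Thus either no additional features are needed, or at least order $k^3$ are. Table 1 gives an example.

| Exploration probability | Degree $j$ | Dimension $\binom{k+j-1}{j}$ |
|---|---|---|
| 0.01 | 1 | 32 |
| 0.02 | 3 | 5,984 |
| 0.05 | 5 | 376,992 |
| 0.10 | 11 | about $4.3\times10^9$ |

*Table 1: The smallest analytic projection set without a counterexample, for $k=32$ and $\gamma=0.99$. The behavior follows the target policy except with the stated probability, which equals $1-1/\rho$.*

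## 2 Problem Definition and Background

Fix $\gamma\in(0,1)$ and $\rho>1$. A *problem* consists of a finite state set, the transition matrix $P$ and expected reward $r$ of a target policy $\pi$, a positive probability vector $d$ on the states, and a feature map into the closed unit ball $\mathbb B\subset\mathbb R^k$. We write
$$\mathcal Tv=r+\gamma Pv,\qquad L=I-\gamma P,\qquad v_\pi=L^{-1}r .$$
Inner products and $L_q$ norms on states are weighted by $d$, and $\|\cdot\|=\|\cdot\|_2$.

**Definition 1 (Mismatch).** A problem has *mismatch at most $\rho$* if $d^\top P\le\rho\, d^\top$ entrywise.

This holds when $d$ is stationary for a behavior policy $b$ with $\pi(a|s)\le\rho\, b(a|s)$. Conversely, every problem with mismatch at most $\rho$ arises in this way. Let the target action follow $P$, and add a second action that jumps to the distribution $(\rho d-P^\top d)/(\rho-1)$. The behavior that takes the target action with probability $1/\rho$ then has $d$ as its unique stationary distribution.

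Let $\mathcal F$ be the linear functions on $\mathbb B$. Let $\mathcal H$ be any linear space of real functions on $\mathbb B$, of finite dimension $m$. Both become spaces of functions on states through the feature map. With $\Pi$ the $d$-orthogonal projection onto $\mathcal H$, the generalized $\overline{\text{PBE}}$ is
$$\overline{\text{PBE}}(v)=\max_{h\in\mathcal H}\ 2\langle h,\mathcal Tv-v\rangle-\|h\|^2=\|\Pi(\mathcal Tv-v)\|^2 .$$
For a minimizer $\hat v\in\mathcal F$, the *value error* is $\|\hat v-v_\pi\|$. The *approximation error* is $\varepsilon=\min_{v\in\mathcal F}\|v-v_\pi\|$.

**Definition 2 (Safe Projection Set).** The space $\mathcal H$ is *safe* if, on every problem with mismatch at most $\rho$, we have $\Pi Lf\ne0$ for every $f\in\mathcal F$ with $\|f\|>0$.

Safety says only that the minimizer is unique as a function on states. If $\Pi Lf=0$, the rewards $0$ and $Lf$ have the same correlations with $\mathcal H$, although their values $0$ and $f$ differ and are both representable. No other way of combining those correlations can tell them apart. A failure of safety also produces a counterexample of Kolter's kind.

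**Proposition 3.** *Suppose $\mathcal H\supseteq\mathcal F$ is not safe. Then there is a sequence of problems with mismatch at most $\rho$, sharing the same states, features and weighting, in which the minimizer is unique, the approximation error tends to zero and the value error does not.*

**Proof.** Take a problem with $\Pi Lf=0$ and $\|f\|>0$. For $t\in(0,1]$, the matrix $P_t=(1-t)P+tI$ has mismatch at most $\rho$, and $L_t=(1-t)L+t(1-\gamma)I$. The Gram determinant of $\Pi L_t$ on $\mathcal F$ is a polynomial in $t$ that is nonzero at $t=1$. So the minimizer is unique for all but finitely many $t$.

Use the reward $r=(1-t)Lf$. Since $\Pi r=0$, the minimizer is $0$. The true value is $f-t(1-\gamma)L_t^{-1}f$, which is within $t\|f\|_\infty$ of $f$ in every state. Now let $t\to0$. ∎

For the rest of the paper we set
$$p=\frac{\log\rho}{\log(1/\gamma)},\qquad j=2\lceil p/2\rceil-1,\qquad\text{so that}\quad j-1<p\le j+1. \tag{1}$$
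This is the integer $j$ of the introduction. When $\gamma$ and $\rho$ are near one, $p$ is roughly the expected number of exploratory actions per horizon.

## 3 Bounding Value Error with a Polynomial Projection Set

In this section we show that polynomials of degree $j$ suffice. We use the familiar fact that mismatch costs only a factor $\rho^{1/q}$ in $L_q$ (see Munos, 2007). For even $q$, the function dual to $f$ in $L_q$ is a multiple of $f^{q-1}$, and these powers span a finite-dimensional space.

Let $\mathcal P_j$ be the homogeneous polynomials of degree $j$ on $\mathbb R^k$, a space of dimension $\binom{k+j-1}{j}$. Define
$$\kappa=\gamma\rho^{1/(j+1)}\le1,\qquad \Gamma=\max_{f\in\mathcal F,\ \|f\|>0}\frac{\|f\|\,\|f^j\|}{\langle f,f^j\rangle}.$$
The constant $\Gamma$ depends on the features and the weighting, but not on $P$. Since $\langle f,f^j\rangle\ge\|f\|^{j+1}$, it satisfies
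$$\Gamma\le\max_f\,(\|f\|_{2j}/\|f\|)^j. \tag{2}$$
For example, Khintchine's inequality bounds it independently of $k$ when the features are independent random signs, up to scale.

**Theorem 4.** *Every $\mathcal H\supseteq\mathcal P_j$ is safe. If $\kappa<1$, then on every problem with mismatch at most $\rho$,*
$$\|\hat v-v_\pi\|\le\left(1+\frac{2\Gamma(1+\gamma\sqrt\rho)}{1-\kappa}\right)\varepsilon .$$

**Proof.** Jensen's inequality and Definition 1 give, for $q\ge1$,
$$\|\mathcal Tv_1-\mathcal Tv_2\|_q\le\gamma\rho^{1/q}\|v_1-v_2\|_q. \tag{3}$$
Let $v_1,v_2\in\mathcal F$, with $f=v_1-v_2$ nonzero on the states, and put $g=\mathcal Tv_1-\mathcal Tv_2$. Then $f-g=Lf$ and $f^j\in\mathcal H$. Because $j+1$ is even, Hölder's inequality and (3) give
$$\langle f^j,f-g\rangle\ \ge\ \|f\|_{j+1}^{j+1}-\|f\|_{j+1}^{j}\|g\|_{j+1}\ \ge\ (1-\kappa)\langle f^j,f\rangle .$$
If the left side were zero, equality throughout would force $g=f$. This is impossible because $\|g\|_\infty\le\gamma\|f\|_\infty$. Hence $\mathcal H$ is safe. Dividing by $\|f^j\|$ also gives
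$$\|\Pi(f-g)\|\ge(1-\kappa)\|f\|/\Gamma .$$

Now take $v_1=\hat v$ and let $v_2$ be the best approximation of $v_\pi$. By the optimality of $\hat v$, and then (3) with $q=2$,
$$\|\Pi(f-g)\|\le2\|\mathcal Tv_2-v_2\|\le2(1+\gamma\sqrt\rho)\,\varepsilon .$$
Combine the last two displays with $\|\hat v-v_\pi\|\le\|f\|+\varepsilon$. ∎

Kolter's example has $k=1$. In that case the single additional feature $x^j$ does suffice, in every environment with mismatch at most $\rho$.

**Remark (Control).** The error bound uses only (3) and $\mathcal Tv_\pi=v_\pi$. It therefore holds for the control objective of Patterson et al., with the hard max or mellowmax, under the stationary state-action weighting of a behavior with $b(a|s)\ge1/\rho$. Both operators are non-expansions in the max norm, and $\max_a|f(s,a)|^q\le\rho\sum_ab(a|s)|f(s,a)|^q$, which gives (3).

**Remark (Dependence on the Features).** When $\rho\gamma^2>1$, even the $\overline{\text{BE}}$ has no bound in terms of $\gamma$ and $\rho$ alone. Take the cycle $0\to1\to\dots\to n\to0$, with scalar features $\gamma^{n-i}$ and weights proportional to $\rho^{-i}$. Let $v_\pi$ be the indicator of state $n$. The $\overline{\text{BE}}$ solution has coefficient $1/(1-\gamma^{n+1})$, and its error at state $0$ already makes the value error at least $(\rho\gamma^2)^{n/2}\varepsilon$.

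## 4 Lower Bounds on the Size of the Projection Set

Rounding up to an odd integer may look like an artifact of the proof above, since $\operatorname{sign}(f)|f|^{q-1}$ works for every real $q>\max(p,1)$. In this section we show that no choice of features avoids it.

Every safe $\mathcal H$ has $m\ge k$, as one sees from $k$ absorbing states with linearly independent features. This settles $j=1$. **From here on we assume $j\ge3$**, and we write
$$a=p-1>j-2,\qquad \eta=\gamma/2 .$$

### 4.1 From Safety to a Growth Condition

Safety provides a test function for each problem. By convexity, a single test function serves all problems at once, and simple cycles then force it to grow quickly.

**Lemma 5.** *Let $\mathcal H$ be safe, let $U\subset\mathbb B$ be an open ball, and let $f\in\mathcal F$ take both signs on $U$. There is an $h\in\mathcal H$, not identically zero on $U$, such that $hf\ge0$ on $U$ and*
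$$|h(x)|\le2(\tau/\eta)^a\,|h(y)| \tag{4}$$
*whenever $x,y\in U$, $f(y)\ne0$, $0<\tau\le\eta$ and $0\le f(x)/f(y)\le\tau$.*

**Proof.** Consider the finitely supported distributions $Q$ of pairs $(x,x')\in U^2$ such that $\mathbb E_Qf(x)^2>0$ and the second marginal is at most $\rho$ times the first. They form a convex set. Each defines a problem with mismatch at most $\rho$: the states are the feature vectors in the support of the first marginal $d$, and $P(x,x')=Q(x,x')/d(x)$.

By safety, the functional $h\mapsto\mathbb E_Q[h(x)(f(x)-\gamma f(x'))]$ is nonzero on $\mathcal H|_U$. These functionals form a convex subset of a finite-dimensional space that misses the origin. So there is a nonzero $h\in\mathcal H|_U$ with
$$\mathbb E_Q\big[h(x)\,(f(x)-\gamma f(x'))\big]\ge0\quad\text{for all such }Q. \tag{5}$$
Taking $Q$ to be a self-loop gives $hf\ge0$.

Suppose $f(y)>0$ and $0\le f(x)\le\gamma^nf(y)/2$ for some $n\ge1$. Put $x_0=x$. For $1\le i\le n$, choose $x_i$ on the segment from $x$ to $y$ with $f(x_i)=\gamma^{n-i}f(y)$, so that $x_n=y$. On the cycle $x_0\to\dots\to x_n\to x_0$, give the edge leaving $x_i$ weight proportional to $\rho^{-i}$. This is an allowed $Q$.

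The terms of (5) at $x_1,\dots,x_{n-1}$ vanish, leaving
$$h(x)\big(\gamma^nf(y)-f(x)\big)\le\rho^{-n}h(y)\big(f(y)-\gamma f(x)\big).$$
Therefore $h(x)\le2(\rho\gamma)^{-n}h(y)=2\gamma^{na}h(y)$. The same argument applies to $(-f,-h)$. If $f(x)=0$, letting $n\to\infty$ in both versions gives $h(x)=0$. Finally, (4) follows by taking the largest $n$ with $\tau\le\gamma^n/2$, for which $\gamma^n<\tau/\eta$. ∎

### 4.2 Lower Bound for Arbitrary Features

A function satisfying (4) grows too fast to be a polynomial of degree $j-2$. Its odd part has no component of degree $j-1$, so it must have one of degree at least $j$. We make this precise on a hypercube, and then count such components.

Passing from degree to rank by hiding a few coordinates among many is the idea behind the pattern matrix method (Sherstov, 2011). The additional difficulty here is that (4) gives no upper bound on growth. We must first find a cube on which the test functions are not dominated by a few large values.

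We use two standard facts. For $\xi$ uniform on $\{\pm1\}^k$, write $\chi_T(\xi)=\prod_{i\in T}\xi_i$.

**Lemma 6.** *Let $J\subseteq\{1,\dots,k\}$ have odd size $\ell\ge2j$, and let $Z=\sum_{i\in J}\xi_i$.*

1. *For $T\subseteq J$, the function $z\mapsto\mathbb E[\chi_T\mid Z=z]$ agrees with a polynomial of degree at most $|T|$. For $T\not\subseteq J$ it is zero.*
2. *Every polynomial $R$ of degree at most $j-2$ satisfies $|R(\ell)|\le j\ell^{j-2}\max_{z\in\{1,3,\dots,2j-3\}}|R(z)|$.*

The first is the symmetrization lemma of Minsky and Papert (1969). The second is Lagrange interpolation at $j-1$ nodes, where each basis polynomial is at most $\ell^{j-2}$ in absolute value at $\ell$.

**Theorem 7.** *There is a constant $c=c(\gamma,\rho)>0$ such that every safe $\mathcal H$ has dimension $m\ge c\,k^j$.*

**Proof.** Since $a>j-2$, we can fix an odd integer $\ell\ge2j/\eta$, independent of $k$, with
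$$2j\,\ell^{j-2}\Big(\frac{2j}{\eta\ell}\Big)^a\le\frac12. \tag{6}$$
We may assume that $k$ is large and that $m\le k^j$.

**Step 1: Odd test functions.** The members of $\mathcal H$ that vanish near the origin form a finite-dimensional space. So they all vanish on one open ball $U$ centered at the origin. For each unit vector $w$, apply Lemma 5 on $U$ to $f(x)=w^\top x$, obtaining $h_w$. Put
$$g_w(x)=h_w(x)-h_w(-x).$$
These odd functions lie in a space $\mathcal G$ of dimension at most $m$.

If $w^\top y>0$, then $g_w(y)=|h_w(y)|+|h_w(-y)|$. Applying (4) on both sides of the origin gives
$$|g_w(x)|\le|h_w(x)|+|h_w(-x)|\le2(\tau/\eta)^ag_w(y)\quad\text{if } |w^\top x|\le\tau\, w^\top y,\ \ 0<\tau\le\eta. \tag{7}$$
In particular $g_w(y)>0$, since otherwise $h_w$ would vanish near the origin and hence on $U$.

Inequality (7) is unchanged by rescaling the variables, so we take $U$ to have radius $2\sqrt k$. We normalize $g_w(w)=1$ and define the positive nondecreasing function
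$$M_w(t)=\sup\{|g_w(x)|:x\in U,\ |w^\top x|\le t\},\qquad 0<t\le\eta .$$
By (7), $M_w(\eta t)\le2g_w(y)$ whenever $w^\top y=t\in(0,1]$. In particular $M_w(\eta)\le2$.

**Step 2: Avoiding steep directions.** Call $w$ *steep* if $M_w(k^{-1/4})<1/m$. Suppose $w_0,\dots,w_m$ were steep, with pairwise inner products at most $k^{-1/4}$ in absolute value. The matrix $[g_{w_i}(w_{i'})]$ would be strictly diagonally dominant and so have rank $m+1$, which is impossible. A maximal family $W$ of steep unit vectors with such inner products therefore has at most $m$ members.

For a uniformly random unit vector $e$ and a fixed unit vector $w$, we have $\Pr(|e^\top w|>t)\le2\exp(-kt^2/2)$. For large $k$ we have $2km\exp(-\sqrt k/(2\ell))<1$. So a union bound over a random rotation gives an orthonormal basis $e_1,\dots,e_k$ with
$$|e_i^\top w|\le k^{-1/4}\ell^{-1/2}\qquad\text{for all $i$ and all } w\in W .$$

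For each set $J$ of size $\ell$, let $w_J=\ell^{-1/2}\sum_{i\in J}e_i$. Then $|w_J^\top w|\le k^{-1/4}$ for all $w\in W$. By maximality, no $w_J$ is steep. We write $g_J$ and $M_J$ for $g_{w_J}$ and $M_{w_J}$.

**Step 3: A common scale.** Let $N$ be the largest integer with $\eta^{N+1}\ge k^{-1/4}$. For large $k$ and every $J$,
$$\prod_{i=1}^N\frac{M_J(\eta^i)}{M_J(\eta^{i+1})}=\frac{M_J(\eta)}{M_J(\eta^{N+1})}\le2m\le2k^j\le\eta^{-5jN}.$$
Each factor is at least one. Take logarithms, average over $J$, choose the index $i$ with the smallest average, and apply Markov's inequality. This gives a scale $t=\eta^i$ at which at least half of the sets $J$ satisfy
$$M_J(t)\le D\,M_J(\eta t),\qquad D=\eta^{-10j}.$$
Call these sets *good*.

**Step 4: A large Fourier coefficient.** For $\xi\in\{\pm1\}^k$, let $x(\xi)=t\ell^{-1/2}\sum_i\xi_ie_i\in U$. Fix a good $J$ and put $Z=\sum_{i\in J}\xi_i$, so that $w_J^\top x(\xi)=tZ/\ell$. Let $G(\xi)$ be $g_J(x(\xi))$ divided by its minimum on $\{Z=\ell\}$. Then $G$ is odd. By (7) and Step 3,
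$$G\ge1\ \text{ on }\{Z=\ell\},\qquad |G|\le2\Big(\frac{2j}{\eta\ell}\Big)^a\ \text{ on }\{|Z|\le2j\},\qquad |G|\le2D\ \text{ everywhere}.$$

Expand $G=\sum_T\hat G(T)\chi_T$. Only sets of odd size occur, so none has size $j-1$. Let
$$\Delta=\sum_{T\subseteq J,\ |T|\ge j}|\hat G(T)| .$$
By Lemma 6(1), $\mathbb E[G\mid Z=z]$ is uniformly within $\Delta$ of a polynomial $R$ of degree at most $j-2$. By Lemma 6(2) and (6),
$$1-\Delta\le R(\ell)\le\tfrac12+j\ell^{j-2}\Delta .$$
Hence $\Delta\ge1/(4j\ell^{j-2})$, and some $T\subseteq J$ with $|T|\ge j$ has $|\hat G(T)|\ge2^{-\ell}/(4j\ell^{j-2})$.

**Step 5: Counting.** Let $\Pi_0$ be the orthogonal projection, under the uniform measure on the cube, onto $\{\xi\mapsto g(x(\xi)):g\in\mathcal G\}$. Since $\hat G(T)=\langle G,\Pi_0\chi_T\rangle$ and $|G|\le2D$, every good $J$ contains a set $T$ with $|T|\ge j$ and
$$\|\Pi_0\chi_T\|\ge\alpha,\qquad\alpha=\frac{2^{-\ell}}{8jD\ell^{j-2}} .$$
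The characters form an orthonormal basis, so $\sum_T\|\Pi_0\chi_T\|^2=\operatorname{tr}\Pi_0\le m$. There are thus at most $m/\alpha^2$ such sets $T$. Each is contained in at most a fraction $(\ell/k)^j$ of the sets $J$. Therefore
$$\frac12\le\frac m{\alpha^2}\Big(\frac\ell k\Big)^j .$$
Both $\alpha$ and $\ell$ depend only on $\gamma$ and $\rho$, which completes the proof. ∎

Theorems 4 and 7 show that the smallest safe projection set has dimension $\Theta(k^j)$, for every $\gamma\in(0,1)$ and $\rho>1$. Requiring $\mathcal H\supseteq\mathcal F$ adds at most $k$.

### 4.3 The Exact Dimension for Locally Analytic Features

The constant in Theorem 7 is very small. It can be made exact under a mild condition, which covers Fourier features, Gaussian radial basis functions, tile coding, and fixed networks with tanh or ReLU units. The proof is in Appendix A.

**Theorem 8.** *Suppose $\mathcal H$ is safe and all its members are real analytic on some common open ball in $\mathbb B$. Then*
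$$m\ge\binom{k+j-1}{j}.$$
*If $k\ge2$, the members of $\mathcal H$ cannot all be polynomials of degree less than $j$ on that ball.*

In particular, when $\rho\gamma^2>1$ and $k\ge2$, no finite set of tile-coded or ReLU network features spans a safe projection set.

## 5 The Impact of Knowing the State Weighting

The counterexamples above choose the weighting after seeing $\mathcal H$, and they may be poorly conditioned. In this section we show that, for long horizons, the exponent $j$ persists on a fixed and well-conditioned weighting. The conclusion is now a large value error, in place of non-uniqueness. The proof is in Appendix B.

**Theorem 9.** *For every $p>2$ there is a $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1)$ and $\rho=\gamma^{-p}$. For all large $k$ there are states, features and a weighting such that:*

1. *$\Gamma$ is bounded by a constant depending only on $p$.*
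2. *For every $m$-dimensional space $\mathcal H$ of functions on these states, there are $P$ and $r$, with mismatch at most $\rho$, for which a minimizer of the $\overline{\text{PBE}}$ has value error at least $c\sqrt{k^j/m}-1$ times the approximation error. Here $c=c(p,\gamma)>0$.*

If $p$ is not an even integer, then $\kappa<1$, and Theorem 4 gives $\mathcal P_j$ an error bound independent of $k$ on these problems. Any space with such a bound needs $\Omega(k^j)$ dimensions, even if it is designed for this weighting.

## 6 Conclusion

In this paper, we determined the size of the smallest projection set that rules out counterexamples for the generalized $\overline{\text{PBE}}$. Its dimension is $\Theta(k^j)$ for an odd integer $j$ set by the discount and the importance sampling ratios, and polynomials attain it. These are worst-case statements about the exact objective, and a small projection set can still work well in a particular environment. Two questions remain.

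**Is $\binom{k+j-1}{j}$ the exact minimum for arbitrary features?** Theorem 7 gives the correct order without regularity. Our proof of the exact count needs analyticity on some ball.

**Does knowing the weighting help for short horizons?** Theorem 9 requires $\gamma$ to be close to one, in a way that depends on $p$. For smaller $\gamma$, a projection set adapted to $d$ might achieve a smaller exponent.

## Appendix A. Proof of Theorem 8

The case $k=1$ is immediate, so let $k\ge2$. Restrict $\mathcal H$ to the ball $U$ on which it is analytic. Let $\mathcal H_n(x)$ consist of the members whose derivatives of order less than $n$ all vanish at $x$.

This space is the kernel of a matrix that depends analytically on $x$, and that matrix has maximal rank outside a null set. We can therefore choose $x_0\in U\setminus\{0\}$ at which each of these ranks is locally constant. Let $E_n$ be the space of degree-$n$ Taylor terms at $x_0$ of members of $\mathcal H_n(x_0)$. Since $E_n\cong\mathcal H_n(x_0)/\mathcal H_{n+1}(x_0)$,
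$$m\ge\sum_n\dim E_n. \tag{8}$$

**Step 1: Directional derivatives map $E_n$ into $E_{n-1}$.** This is the classical prolongation property of fundamental forms (see Griffiths and Harris, 1979). We include the short argument.

Let $h\in\mathcal H_n(x_0)$ and $v\in\mathbb R^k$. By constant rank, there is a smooth curve $h_t\in\mathcal H_n(x_0+tv)$ with $h_0=h$. Differentiating $\partial^\beta h_t(x_0+tv)=0$ at $t=0$ gives
$$\partial^\beta\dot h_0(x_0)=-\partial^\beta\partial_vh(x_0)\qquad\text{for }|\beta|<n .$$
So $-\dot h_0\in\mathcal H_{n-1}(x_0)$, and its term of degree $n-1$ is the derivative along $v$ of the degree-$n$ term of $h$.

**Step 2: Some $E_n$ contains many powers.** Let $w\perp x_0$ be a unit vector. The function $w^\top x$ takes both signs on $U$, so Lemma 5 supplies a nonzero $h$. Let $R$ be its lowest nonzero Taylor term at $x_0$, of degree $n$.

Apply the lemma at $x_0+tu$ and $x_0+tw$, divide by $t^n$, and let $t\downarrow0$. This gives $R(u)\,w^\top u\ge0$ for all $u$, and
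$$|R(u)|\le2(\tau/\eta)^a|R(w)|\qquad\text{whenever } 0\le w^\top u\le\tau,\quad 0<\tau\le\eta .$$
A bounded polynomial on a hyperplane is constant. So $R$ depends only on $w^\top u$ on a slab, and hence everywhere. Thus $R$ is a multiple of $(w^\top u)^n$. The sign condition makes $n$ odd, and letting $\tau\to0$ gives $n\ge a>j-2$. Therefore $n\ge j$.

**Step 3: Counting.** Only finitely many $E_n$ are nonzero. By Step 2, finitely many of the algebraic sets
$$\{w\perp x_0:(w^\top u)^n\in E_n\},\qquad n\ge j,$$
cover the vector space $x_0^\perp$. One of them is therefore the whole space.

The $n$-th powers of linear forms span all forms of degree $n$. So for this $n$, the space $E_n$ contains all forms of degree $n$ in the $k-1$ coordinates on $x_0^\perp$. By Step 1, each $E_i$ with $i\le n$ contains all forms of degree $i$ in those coordinates. Now (8) gives
$$m\ge\binom{k-1+n}{n}\ge\binom{k+j-1}{j}.$$
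The last claim of the theorem holds because $E_n\ne0$ for some $n\ge j$. ∎

## Appendix B. Proof of Theorem 9

We first build a small chain whose Bellman error is orthogonal to low-degree polynomials. We then hide it in a hypercube.

**Step 1: Constants.** All choices in this step depend only on $p$. Fix $p'\in(j-1,p)$ and $B>1$ with $B^{p'}-1<p(B-1)$. Put $\mu=p/(B^{p'}-1)$, so that $\mu(B-1)>1$.

For an integer $\sigma$, let $\ell$ be the least odd integer above $2jB^\sigma$. Since $j-2<p'-1$, we can take $\sigma$ so large that
$$\theta=j\ell^{j-2}B^{-\sigma(p'-1)}<1 .$$
Then choose a multiple $n$ of $\sigma$ with
$$(1+\mu)\,\theta^{n/\sigma}<\big(\mu(B-1)-1\big)2^{-\ell}. \tag{9}$$

**Step 2: The small chain.** Its states are $(t,z)$, where $t\in\{0,\dots,n\}$ and $z$ is a possible value of a sum $Z$ of $\ell$ random signs. Its weighting is $\bar d(t,z)\propto B^{-p't}\Pr(Z=z)$, and we set $f(t,z)=B^tz$. Let $\mathcal C$ be the functions that, for each $t$, are odd polynomials in $z$ of degree at most $j-2$.

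We claim that for all $\gamma$ close enough to one, some transition matrix $\bar P$ with mismatch at most $\gamma^{-p}$ makes $u=f-\gamma\bar Pf$ orthogonal to $\mathcal C$.

Suppose this fails along a sequence $\gamma\to1$. The allowed matrices form a convex set. So separation gives unit vectors $h_\gamma\in\mathcal C$ with $\langle h_\gamma,f-\gamma\bar Pf\rangle\ge0$ for every allowed $\bar P$. Let $h\ne0$ be a limit point of the $h_\gamma$.

Let $K$ be any continuous-time rate matrix with $\bar d^\top K\le p\,\bar d^\top$. For $\gamma$ near one, $\bar P=I+(1-\gamma)K$ is allowed, because $1+p(1-\gamma)\le\gamma^{-p}$. Dividing by $1-\gamma$ and passing to the limit gives
$$\langle h,f-Kf\rangle\ge0. \tag{10}$$

First let $K$ exchange equal flows $F$ between two states $x$ and $y$. Then (10) reads
$$\langle h,f\rangle+F\,(h(x)-h(y))(f(x)-f(y))\ge0 .$$
Since $F$ is arbitrary, $f(x)<f(y)$ implies $h(x)\le h(y)$. As $h$ is odd in $z$, we get $hf\ge0$. Moreover $M_t=h(t,\ell)$ is the maximum of $|h|$ on layer $t$, and $M_n>0$.

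For $0<z\le2j$ we have $f(t+\sigma,z)<f(t,\ell)$, and so $0\le h(t+\sigma,z)\le M_t$. Lemma 6(2) then gives $M_{t+\sigma}\le j\ell^{j-2}M_t$. Hence $M_0>0$ and
$$B^{-(p'-1)n}M_n\le\theta^{n/\sigma}M_0. \tag{11}$$

Next let $K$ move $(t,z)$ to $(t+1,z)$ for $t<n$, and $(n,z)$ to $(0,z)$, all at rate $\mu$. The choice of $\mu$ ensures $\bar d^\top K\le p\,\bar d^\top$. Below the top layer, $f-Kf=-(\mu(B-1)-1)f$. On the top layer, $f-Kf=(1+\mu-\mu B^{-n})f$. Keeping only the top layer and the state $(0,\ell)$ in (10), since all other terms are nonpositive, we obtain
$$\big(\mu(B-1)-1\big)2^{-\ell}M_0\le(1+\mu)B^{-(p'-1)n}M_n .$$
This contradicts (9) and (11), and proves the claim.

Averaging $\bar P$ with its reflection under $z\mapsto-z$ preserves the claim and makes $u$ odd. On each layer, $u$ is then orthogonal to *all* polynomials of degree less than $j$.

**Step 3: Hiding the chain.** Take states $(t,\xi)$ with $\xi\in\{\pm1\}^k$, weights proportional to $B^{-p't}$, and features $B^{t-n}\xi/\sqrt k$. Khintchine's inequality gives $\|v\|_{2j}\le B^n\sqrt{2j}\,\|v\|$ for $v\in\mathcal F$. With (2), this proves part 1.

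For a set $J$ of size $\ell$, put $Z=\sum_{i\in J}\xi_i$ and $f_J=B^tZ\in\mathcal F$. Let $P_J$ move $(t,Z)$ according to $\bar P$, and then draw $\xi$ uniformly given the new value of $Z$. Its mismatch is at most $\rho$. With $L_J=I-\gamma P_J$, we have $L_Jf_J=u_J$, where $u_J(t,\xi)=u(t,Z)$.

Let $\psi_{t,T}$ be the function $\chi_T$ supported on layer $t$, scaled to unit norm. These functions form an orthonormal basis. By Step 2 and Lemma 6(1), $u_J$ involves only those with $T\subseteq J$ and $|T|\ge j$. By Cauchy–Schwarz,
$$\|\Pi u_J\|^2\le\|u\|^2\sum_t\ \sum_{T\subseteq J,\ |T|\ge j}\|\Pi\psi_{t,T}\|^2 .$$
Each such $T$ lies in at most a fraction $(\ell/k)^j$ of the sets $J$, and $\sum_{t,T}\|\Pi\psi_{t,T}\|^2=m$. So some $J$ has
$$\|\Pi u_J\|^2\le\|u\|^2\,m\,(\ell/k)^j .$$

Use this $P_J$ with the reward $r=u_J-\Pi u_J$. Since $\Pi r=0$, the function $\hat v=0$ minimizes the $\overline{\text{PBE}}$. The true value is $v_\pi=f_J-L_J^{-1}\Pi u_J$.

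For any $g$, each entry of $P_Jg$ is an average of conditional means of $g$ given $(t,Z)$. Hence $\|P_Jg\|_\infty\le(\min\bar d)^{-1/2}\|g\|$. The identity $L_J^{-1}=I+\gamma L_J^{-1}P_J$ now gives
$$\|L_J^{-1}\|\le1+\frac{(\min\bar d)^{-1/2}}{1-\gamma}.$$
This bound, $\|u\|$ and $\|f_J\|$ are all independent of $k$. So for some $c=c(p,\gamma)>0$,
$$c\sqrt{k^j/m}\ \|v_\pi-f_J\|\le\|f_J\| .$$
Part 2 follows, because $\varepsilon\le\|v_\pi-f_J\|$ and $\|\hat v-v_\pi\|\ge\|f_J\|-\|v_\pi-f_J\|$. ∎
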